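# Hypergraphic Planted Clique and Tensor Clustering: Unconditional Limits of Local Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Zhang base their computational lower bounds for tensor clustering on hypergraphic planted clique (HPC), and ask whether ordinary planted clique (PC) reduces to it. We prove, without any complexity assumption, that no *local* reduction of polynomial size does so. For a clique of size $k\le n^{1/2-\tau}$, a local reduction may compute each output entry as an arbitrary function of $n^{1-\varepsilon}/k$ adaptively chosen rows of the adjacency matrix. The same barrier separates every order from all higher orders.

We also treat superpolynomial reductions that are *oblivious*, meaning local, nonadaptive and reading no full rows. If such a reduction has inverse-polynomial error and creates a clique of size $N^{\Omega(1)}$ on $N$ vertices, then $N=n^{\Omega(\log n)}$, the cost of exhaustive search. The locality bound and this size bound are tight. Related barriers hold for reductions to Gaussian tensor clustering and to planted dense subgraph detection. Reductions in which one output entry depends on the whole input are not covered.

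## 1. Introduction

Luo and Zhang (2022) determined the computational thresholds of constant high-order clustering (CHC) and of its rank-one variant. Their lower bounds assume two conjectures on random hypergraphs: hardness of HPC detection, and hardness of hypergraphic planted dense subgraph (HPDS) recovery.

The most desirable improvement would be to derive these conjectures from the PC conjecture. For HPC, this question is raised in Section 1.3 of that paper and again as Challenge 3 of Luo and Zhang (2020), who report several failed attempts. We show that a broad class of reductions must fail.

### 1.1. Problem Formulations

Let $\mathcal G_d(n,1/2)$ be the random $d$-uniform hypergraph on $[n]$. Let $\mathcal G_d(n,1/2,k)$ be the same hypergraph with a clique added on a uniformly random $k$-set. Order-$d$ HPC detection tests between these laws, and PC is the case $d=2$.

Order-$D$ CHC detection tests between a tensor $\mathcal Z\in\mathbb R^{N\times\cdots\times N}$ of independent standard normals and
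$$\lambda'\,\mathbf 1_{I_1}\circ\cdots\circ\mathbf 1_{I_D}+\mathcal Z,\qquad |I_i|=\kappa,\quad \lambda'\ge\lambda .$$
Throughout, $(d,n,k)$ describe the input of a reduction and $(D,N,\kappa)$ describe its output.

A **probe** is a set $A\subseteq[n]$ of size $d$ or $d-1$. It reveals all input entries $e\supseteq A$, that is, one entry or one full fiber of the adjacency tensor. For $\Delta\ge1$, a family $\mathcal A$ of probes is **$\Delta$-thin** if
$$\#\{A\in\mathcal A: A\supseteq R,\ |A\setminus R|=j\}\le\Delta^j\qquad\text{for all }R\subseteq[n],\ j\ge1 .$$
A decision tree is **$\Delta$-local** if, on every input, its probes form a $\Delta$-thin family.

A reduction first draws a random seed, which is independent of the input and shared by all output entries. We study two classes.

- In a **$\Delta$-local reduction**, each output entry is computed, given the seed, by its own $\Delta$-local tree.
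- In a **$\Delta$-oblivious reduction**, each output entry is a function of the seed and of the input entries in a $\Delta$-thin family of $d$-sets. This family depends only on the seed and on the position of the output entry.

Computation is unrestricted in both classes.

For $d=2$, reading any $\Delta$ rows is $\Delta$-local. Any $\Delta^2$ adaptive edge queries can be simulated by an $O(\Delta)$-local tree, which reads the row of a vertex once that vertex has appeared in $\Delta$ queries.

For every $d$, reading the entries inside a seed-chosen set of $\Delta$ vertices is $\Delta$-oblivious. This covers randomized graph products. It also covers both reductions from HPC in Luo and Zhang (2022), block averaging and tensor reflection cloning. Those two satisfy $\Delta\le n^{1-\varepsilon}/k$ for some $\varepsilon>0$ whenever the sparsity exponent $\log\kappa/\log N$ tends to a limit below one.

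We measure a reduction by two errors.

- $\delta_0$ is the total variation distance between its output on null input and the target null law.
- For an HPC target, $\delta_1$ is the probability that its output on planted input has no $\kappa$-clique. For a CHC target, $\delta_1$ is the distance from that output to the nearest mixture of alternatives.

Every reduction in total variation has $\delta_0+\delta_1\to0$. We require no relation between the locations of the input and output signals.

### 1.2. Main Results

In the two informal statements below, $k\le n^{1/2-\tau}$, $\Delta\le n^{1-\varepsilon}/k$, $N\ge n^{\Omega(1)}$ and $\kappa=N^{\Omega(1)}$.

**Theorem 1 (Informal: A Strict Hierarchy).** *For $D>d\ge2$, every $\Delta$-local reduction of polynomial size from order-$d$ HPC to order-$D$ HPC has $\delta_0+\delta_1\ge1-o(1)$. For $2\le D<d$ and $k=n^{\Omega(1)}$, there is such a reduction with $\delta_0+\delta_1\to0$.*

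**Theorem 2 (Informal: Superpolynomial Reductions).** *For $D>d\ge 2$, every $\Delta$-oblivious reduction from order-$d$ HPC to order-$D$ HPC with $\delta_0\le n^{-\Omega(1)}$ and $\delta_1\le1/2$ has*
$$\log N=\Omega\big((\log n)^{d/(d-1)}\big).$$
*This order of magnitude is attained.*

Table 1 specializes these results to the original question.

| Class of reductions | Impossible | Possible |
|---|---|---|
| Local, polynomial size | $\Delta\le n^{1-\varepsilon}/k$ | $\Delta=O((n/k)\log n)$ |
| Local, $\Delta\le n^{1-\varepsilon}/k$ | $\log N=o((\log n)^{4/3})$ | $\log N=O(\log^2n)$ |
| Oblivious, $\Delta\le n^{1-\varepsilon}/k$, $\delta_0\le n^{-\Omega(1)}$ | $\log N=o(\log^2n)$ | $\log N=O(\log^2n)$ |

*Table 1. Reductions from PC to order-3 HPC with vanishing errors, for $n^{\Omega(1)}\le k\le n^{1/2-\tau}$, $N\ge n^{\Omega(1)}$, $\kappa=N^{\Omega(1)}$ and small $\varepsilon$. The reductions in the last column work by solving PC through exhaustive search.*

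### 1.3. Comparison with Running-time Arguments and Our Contributions

**(No hardness assumption)** Exhaustive search solves order-3 HPC in time $N^{O(\sqrt{\log N})}$, by the clique number estimate of Bollobás and Erdős (1976). So if PC needs time $n^{\Omega(\log n)}$, there is no polynomial-time reduction. This simple observation assumes more than the PC conjecture. Our theorems are unconditional, and restrict instead how the input is accessed.

**(Superpolynomial size)** The observation says nothing once $\log N\gg(\log n)^{4/3}$. Yet a reduction running in time $n^{o(\log n)}$ would still derive polynomial-time hardness of HPC from $n^{\Omega(\log n)}$-hardness of PC. Theorem 2 closes this range for oblivious reductions with inverse-polynomial null error.

**(Evidence for the HPC conjecture)** Theorem 1 follows from a lower bound for tests that guess a short witness and check it locally. This model has its transition at $k=n^{1/2+o(1)}$.

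**(Other targets)** Luo and Zhang's reductions reach $\lambda\asymp(\log N)^{-1/2}$ in sparse CHC, while their thresholding algorithm needs $\lambda\asymp(\log N)^{1/2}$. We show that local reductions of polynomial size from HPC of the same order cannot pass a constant $\lambda$. We also give a barrier for oblivious reductions to HPDS detection with a polynomial density ratio.

### 1.4. Related Literature

The reductions of Luo and Zhang build on Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Brennan and Bresler (2020) derive a partite form of HPC from PC with a nonuniform clique location. Our input clique is uniform. Bresler and Harbuzova (2026) give reductions among $k$-XOR and tensor PCA problems. Manurangsi, Rubinstein and Schramm (2021) use graph products of size $n^{o(\log n)}$ to prove inapproximability results from PC.

The closest predecessors of our lower bound for tests are of two kinds.

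- Rácz and Schiffer (2020) show that PC needs about $(n/k)^2$ edge queries, and Rashtchian et al. (2021) treat other query models. We allow a disjunction of quasipolynomially many query algorithms, which together read the whole input.
- Rossman (2008) proves constant-depth circuit lower bounds for clique. See Chukhin (2026) for hypercliques. Our trees compute arbitrary functions of polynomially many bits, so these bounds do not apply to them.

We borrow several ideas. The choice of a smallest witness follows Rossman (2008) and the minimal fragments of Park and Pham (2024). Skipping unwanted witnesses resembles Razborov's (1995) proof of the switching lemma. Appendix B uses discrepancy over cylinder intersections (Babai, Nisan and Szegedy, 1992) and the random sampling familiar from proofs of regularity lemmas.

### 1.5. Organization

Section 2 fixes notation. Sections 3 and 4 state the results for local and oblivious reductions, and Section 5 discusses their scope. The proofs are in Appendices A and B.

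## 2. Notation and Definitions

The orders $d,D\ge2$ and the constants $\tau\in(0,1/2)$ and $\varepsilon,a\in(0,1)$ are fixed. The constants $c,C>0$ depend only on them, and $n$ is sufficiently large. Put $\rho=k/n$. For a family $\alpha$ of sets, $V(\alpha)$ is its union and $v(\alpha)=|V(\alpha)|$.

We use three elementary facts. First, a union of $m$ families that are each $\Delta$-thin is $m\Delta$-thin.

Second, a uniform subset $K$ of relative size at most $p$ satisfies $\mathbb P(R\subseteq K)\le p^{|R|}$. Expanding a product gives
$$\mathbb E\,y^{|K\cap V|}\le(1+py)^{|V|}\qquad(y\ge1).\tag{1}$$

Third, let
$$t=t_D(N)=\big\lceil(2\cdot D!\,\log_2N)^{1/(D-1)}\big\rceil+D .$$
Then $\binom tD\ge2t\log_2N$, so
$$\mathbb P\big(\mathcal G_D(N,1/2)\text{ has a }t\text{-clique}\big)\le N^{-t}.\tag{2}$$

## 3. Local Reductions: Short Witnesses and the Hierarchy of Orders

### 3.1. Evidence for the HPC Conjecture via Local Witnesses

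An **$(m,L,\Delta)$-procedure** has $m$ rounds. In each round it names a list of at most $L$ $\Delta$-local trees and learns whether at least one of them accepts the input. Each list may depend on a random seed and on the earlier answers. The final decision depends on the seed and the answers.

**Theorem 3 (Failure of Short Local Witnesses).** *There is $c>0$ with the following property. If*
$$k\le n^{1/2-\tau},\qquad m\Delta\le n^{1-\varepsilon}/k,\qquad \log L\le c(\log n)^{d/(d-1)},$$
*then the acceptance probabilities of any $(m,L,\Delta)$-procedure under $\mathcal G_d(n,1/2)$ and $\mathcal G_d(n,1/2,k)$ differ by at most $n^{-\varepsilon/2}$.*

**Remark 1.** Each condition is needed, already with $m=1$. Write $t=t_d(n)$ and suppose $k\ge2t$.

- If $k\ge C\sqrt{n\log n}$, the largest fiber sum detects the clique. This uses $L\le n^{d-1}$ and $\Delta=1$.
- If $\Delta=\lceil2tn/k\rceil$, a random set of $\Delta$ vertices contains $t$ planted vertices with probability $1-o(1)$. By (2), one tree detects the clique.
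- If $L=\binom nt$, one can list all $t$-sets. Then $\Delta=t$ and $\log L=O((\log n)^{d/(d-1)})$.

### 3.2. HPC and CHC: Limits of Local Reductions

**Theorem 4 (No Local Reduction to a Higher Order).** *Let $D>d$ and $\sigma=\frac{d(D-1)}{(d-1)D}>1$. There is $c>0$ with the following property. If*
$$k\le n^{1/2-\tau},\qquad\Delta\le n^{1-\varepsilon}/k,\qquad\kappa\ge t_D(N),\qquad\log N\le c(\log n)^\sigma,$$
*then every $\Delta$-local reduction from order-$d$ HPC to order-$D$ HPC satisfies*
$$\delta_0+\delta_1\ge1-n^{-\varepsilon/4}-1/N .$$

*Moreover, consider an algorithm that accesses its input through $m$ adaptive oracle calls, each on a $\Delta$-locally computed order-$D$ instance with at most $N$ vertices. Suppose $m\Delta\le n^{1-\varepsilon}/k$. There is an oracle that solves order-$D$ HPC detection with vanishing error, with which every such algorithm has advantage at most $n^{-\varepsilon/4}$.*

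**Theorem 5 (No Local Reduction to CHC with Large Signal).** *Let $D\ge2$ and $t=\lceil(16D\lambda^{-2}\log N)^{1/(D-1)}\rceil$. There is $c>0$ with the following property. If*
$$k\le n^{1/2-\tau},\qquad\Delta\le n^{1-\varepsilon}/k,\qquad\kappa\ge t,\qquad t\log N\le c(\log n)^{d/(d-1)},$$
*then every $\Delta$-local reduction from order-$d$ HPC to order-$D$ CHC detection satisfies $\delta_0+\delta_1\ge1-n^{-\varepsilon/4}-2/N$.*

For $N=n^{\Theta(1)}$, the last condition holds when $\lambda^2(\log N)^{(D-d)/(d-1)}$ exceeds a large constant. For $D=d$, this just says that $\lambda$ exceeds a large constant.

## 4. Oblivious Reductions: Limits up to Exhaustive Search

### 4.1. Lower Bounds

In this subsection we assume
$$\Delta\le n^{1-\varepsilon}/k,\qquad n^a\le N\le\exp\big(c(\log n)^{d/(d-1)}\big),\tag{3}$$
and we write $r=\log N/\log n$. The condition $k\le n^{1/2-\tau}$ is not needed.

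**Theorem 6 (No Oblivious Reduction to a Higher Order).** *Let $D>d$. There are $c,C>0$ with the following property. Assume (3) and $\kappa\ge N^a$. Suppose that a $\Delta$-oblivious reduction, given planted order-$d$ input, outputs with probability at least $1/2$ a $D$-uniform hypergraph in which some $\kappa$ vertices have density at least $1/2+n^{-c}$. Then, for the target null law $\mathcal G_D(N,1/2)$,*
$$\delta_0\ge\exp(-Cr).$$
*The same conclusion holds for a $\Delta$-oblivious reduction to order-$D$ CHC detection with $\lambda\ge n^{-c}$ and $\delta_1\le1/3$.*

The bound is a positive constant when $N$ is polynomial in $n$. It is $n^{-o(1)}$ whenever $\log N=o((\log n)^{d/(d-1)})$. For comparison, Luo and Zhang's reductions from HPC have inverse-polynomial null error.

**Theorem 7 (No Polynomial Density Gap).** *Let $D\ge2$. There are $c,C>0$ with the following property. Assume (3). Suppose that the output of a $\Delta$-oblivious reduction on planted order-$d$ input has, with probability at least $1/2$, a $\kappa$-set spanning at least $M$ hyperedges. Then its output on null input has, with probability at least $\exp(-Cr)$, a $\kappa$-set spanning at least $M\exp(-Cr^d)$ hyperedges.*

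**Remark 2.** Consider HPDS detection with planted density $q_1$ and ambient density $q_2$, where $\kappa\ge D$ and $q_1\ge N^a\max(q_2,\kappa^{1-D})$. By a Chernoff bound, every $\kappa$-set under the null spans at most $6q_2\binom\kappa D+6\kappa\log_2N$ hyperedges, except with probability $N^{-\kappa}$. Also, $\exp(Cr^d)\le N^{a/2}$ for small $c$. Theorem 7 therefore forces $\delta_0\ge\exp(-Cr)-N^{-\kappa}$.

This regime meets the range of Luo and Zhang's HPDS recovery conjecture, for example at $\kappa=\sqrt N$, $q_1=N^{-0.3}$, $q_2=N^{-0.4}$. At such points the barrier applies to deriving that conjecture through detection, starting from HPC of any order.

### 4.2. Matching Constructions

**Proposition 1.** *Let $k\ge2t_d(n)$. In each case below there is a reduction from order-$d$ HPC to order-$D$ HPC with $\delta_0\le1/n$ and $\delta_1=o(1)$.*

1. *For $D<d$, a $1$-oblivious reduction with $N\le n^{d-D+1}$ and $\kappa=\lfloor k/3\rfloor$.*
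2. *For any $D,N,\kappa$, an $O((n/k)\log n)$-oblivious reduction.*
3. *For any $D$ and $a$, an $O(\log n)$-oblivious reduction with $\kappa\ge N^a$ and $\log N=O((\log n)^{d/(d-1)})$.*

*Proof.* Put $t=t_d(n)$.

Part 1 uses the index-fixing observation of Luo and Zhang (2020). Split $[n]$ into two halves. For every $(d-D)$-set $R$ in the first half, create a copy of the second half, in which the $D$-set $e$ receives the input entry $R\cup e$. Fill all other positions with fair coins. No input entry is used twice, so $\delta_0=0$. With probability $1-o(1)$, each half contains at least $k/3$ planted vertices.

For part 2, let the seed contain a null sample, a planted sample and a random set of $\lceil2tn/k\rceil$ input vertices. Each output entry searches that set for a $t$-clique and copies the corresponding sample.

For part 3, create $\kappa=\lceil\binom nt^{a/(1-a)}\rceil$ output vertices labeled by each $t$-subset of $[n]$. An output entry is $1$ if all its $D$ labels are cliques, and is a fair coin otherwise.

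In parts 2 and 3, (2) bounds $\delta_0$. ∎

## 5. Discussion and Future Work

Within the classes studied here, lowering the order of a planted clique problem is easy. Raising it requires essentially the resources needed to solve the input instance.

Several questions remain open.

1. We do not cover reductions with fully global steps, such as dense rotations of all modes. In particular, we do not claim that the PC and HPC conjectures are logically independent.
2. Theorem 6 is limited to oblivious reductions, and for superpolynomial $N$ it permits a null error that vanishes very slowly. A common extension of Theorems 4 and 6 would close the second row of Table 1.
3. Our CHC barriers concern signals that are not too small. They do not exclude deriving the polynomial-scale thresholds of tensor clustering from PC without passing through HPC.
4. Theorem 7 does not address reductions directly between recovery problems.

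## Appendix A. Proofs for Local Reductions

We first count the sets that can be assembled from thin families.

**Lemma 1.** *Start from a set $U=U_0$. At each step, choose a probe $A\not\subseteq U$ from a $\Gamma$-thin family determined by the previous steps, mark any subset of $A\setminus U$, and replace $U$ by $U\cup A$. The number of sequences of steps that end with $|U|=u$ is at most*
$$\big(4(u+1)^{d-1}\Gamma\big)^{u-|U_0|}.$$

*Proof.* There are at most $2^{u-|U_0|}$ sequences of positive increments of $|U|$. A step with increment $j\ge1$ has at most $(u+1)^{d-1}$ choices of $A\cap U$, then $\Gamma^j$ choices of $A$, and then $2^j$ markings. ∎

### A.1. Proof of Theorem 3

Fix the seed. Let $G^0\sim\mathcal G_d(n,1/2)$, let $K$ be an independent uniform $k$-set, and put $G^1=G^0\cup\binom Kd$. We bound the probability that the procedure receives different answers on $G^0$ and $G^1$.

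For $S\subseteq K$, define the partially planted hypergraph
$$G^S=G^0\cup\Big\{e\in\binom Kd:\ |e\cap S|\ge d-1\Big\}.$$
Then $G^\emptyset=G^0$, and the following holds.

> **(F)** A probe $A$ returns the same answer on $G^S$ and $G^1$ if $A\not\subseteq K$ or $A\subseteq S$.

We show that a disagreement places a small subset of $K$ in a short list of candidates computed from some $G^S$. We then show that the law of $G^S$ is too close to the null for this to be likely.

Set
$$v=\Big\lceil\frac{16\log(mL)}{\varepsilon\log n}\Big\rceil,\qquad u_0=\frac{32(v+d)}\varepsilon,\qquad w_0=u_0+v+2d .$$
Since $m\le n$, we have $w_0=O(\log n)$. We can choose $c$ so small that
$$2^{(v+d)^{d-1}}\le n^{\min(\tau,\varepsilon/8)}.\tag{4}$$

**Step 1: the candidates.** Fix any hypergraph $G$. A *state* is a pair $(U,O)$ with $O\subseteq U\subseteq[n]$. A tree is *live* in this state if it accepts $G$ and makes no probe $A$ on $G$ with $A\subseteq U$ and $A\cap O\ne\emptyset$.

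The *simulation* of a state runs the procedure, answering yes exactly when the current list contains a live tree. The first live tree in such a list is a *leader*. There are at most $m$ leaders, so their probes on $G$ form an $m\Delta$-thin family $\mathcal A(G,U,O)$.

A *move* chooses $A\in\mathcal A(G,U,O)$ with $A\not\subseteq U$, adds any subset of $A\setminus U$ to $O$, and adds $A$ to $U$. A state is *reachable* if some sequence of moves leads to it from $(\emptyset,\emptyset)$.

For $1\le w\le w_0$, let $\mathcal W_w(G)$ consist of the $w$-sets $W$ for which some reachable $(U,O)$ satisfies one of the following.

- **(a)** $W=U$.
- **(b)** $w>v$, and $W$ is the union of $U$ and some probes made on $G$ by a single tree listed in the simulation of $(U,O)$.
- **(c)** $w>u_0$, and $W$ is the union of $U$ and at most $v+d$ further vertices.

By Lemma 1,
$$|\mathcal W_w(G)|\le(w+1)\big(4(w+1)^{d-1}m\Delta\big)^w\Big[1+mL\,\mathbf 1_{w>v}+(n+1)^{v+d}\,\mathbf 1_{w>u_0}\Big].$$
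By the choice of $v$ and $u_0$, each term in the bracket is at most $n^{\varepsilon w/16}$. Hence
$$|\mathcal W_w(G)|\le M_w:=(n^{\varepsilon/8}m\Delta)^w.\tag{5}$$

**Step 2: a disagreement produces a planted candidate.** Consider the run on $G^0$. In every round with answer yes, take the first accepting tree. Let $\mathcal E$ be the event that none of these trees makes a probe contained in $K$. Their probes are independent of $K$ and form an $m\Delta$-thin family, so
$$\mathbb P(\mathcal E^c)\le(m\Delta\rho)^{d-1}+(m\Delta\rho)^d\le2n^{-\varepsilon}.$$

We claim that if $\mathcal E$ holds and the two runs disagree, then there are $S\subseteq W\subseteq K$ with
$$|S|\le v+d,\qquad1\le|W|\le w_0,\qquad W\in\mathcal W_{|W|}(G^S).\tag{6}$$

The *trace* of a tree is the union of the probes contained in $K$ that it makes on $G^1$. Let $j$ be the first round in which the answers differ. By $\mathcal E$ and (F), every round up to $j$ with answer yes on $G^0$ lists a tree that accepts $G^1$ with empty trace. So round $j$ has answer no on $G^0$ and yes on $G^1$.

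Among the trees of round $j$ that accept $G^1$, let $T^*$ have a smallest trace. This trace is nonempty, since otherwise $T^*$ would accept $G^0$. Define $S$ as follows.

- *Small case.* If the trace has at most $v$ vertices, let $S$ be the trace.
- *Large case.* Otherwise, follow $T^*$ on $G^1$ until the union of its probes contained in $K$ first has more than $v$ vertices. Let $S$ be that union. Then $v<|S|\le v+d$, and by (F) the tree $T^*$ also makes these probes on $G^S$.

Take $G=G^S$ and start from the empty state. While $|U|\le u_0$ and some $A\in\mathcal A(G,U,O)$ satisfies $A\subseteq K$ and $A\not\subseteq U$, make that move, keeping $O=U\setminus S$. When this stops, put $W=U\cup S$. Then $S\subseteq W\subseteq K$ and $1\le|W|\le w_0$.

If $|U|>u_0$, then $W$ is of type (c). Otherwise the final state has two properties.

- **(i)** *Every leader accepts $G^1$ and has trace contained in $U\cap S$.* Indeed, each of its probes on $G^S$ that lies in $K$ lies in $U$, because the process has stopped. That probe avoids $O$ because the leader is live. Now apply (F).
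- **(ii)** *Every tree that accepts $G^1$ with trace contained in $S$ is live.* By (F) it runs identically on $G^S$, and each of its probes inside $U\subseteq K$ lies in $S$.

By induction, the simulation gives the true answers in all rounds before $j$. A true answer no leaves no leader, by (i). A true answer yes comes with a tree of empty trace, which is live by (ii). Thus the simulation names the true list in round $j$.

In the large case, it follows that $W$ is of type (b). In the small case, $T^*$ is live by (ii), so round $j$ has a leader. By (i), this leader accepts $G^1$ with trace contained in $U\cap S$. Minimality of the trace of $T^*$ forces $S\subseteq U$, so $W=U$ is of type (a). This proves the claim.

**Step 3: a likelihood ratio bound.** Fix $S\subseteq W$ with $|S|\le v+d$ and $|W|=w\le k$. Let $\Lambda_{W,S}$ be the density of $G^S$ given $W\subseteq K$, relative to the null law. Put $b=\binom{|S|}{d-1}$ and $q=\lceil8/\varepsilon\rceil$.

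At most $bw$ forced hyperedges lie inside $W$. The others are the sets $R\cup\{z\}$ with $R\in\binom S{d-1}$ and $z\in J:=K\setminus W$. Let $I_z$ indicate that these $b$ hyperedges are all present. Then
$$\Lambda_{W,S}\le2^{bw}\,\mathbb E_J\prod_{z\in J}2^bI_z .$$
Under the null, the $I_z$ are independent with mean $2^{-b}$. Take independent copies $J_1,\dots,J_q$ of $J$. Applying (1) successively,
$$\mathbb E_0\Lambda_{W,S}^q\le2^{bwq}\,\mathbb E\prod_{i=1}^q2^{b|J_i\cap(J_1\cup\dots\cup J_{i-1})|}\le2^{bwq}(1+2^b\rho)^{q^2k}.$$
By (4), $2^b\rho k\le n^{-\tau}$ and $2^b\le n^{\varepsilon/8}$. Therefore
$$\|\Lambda_{W,S}\|_q\le2n^{\varepsilon w/8}.\tag{7}$$

**Step 4: the union bound.** There are at most $(2n)^w$ pairs $(W,S)$ with $|W|=w$. For each $G$, at most $2^wM_w$ of them have $W\in\mathcal W_w(G)$. Apply Hölder's inequality to the sum and the expectation together. By (5) and (7), the probability that (6) holds with $|W|=w$ is at most
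$$\rho^w\sum_{W,S}\mathbb E_0\big[\Lambda_{W,S}\mathbf 1\{W\in\mathcal W_w(G)\}\big]\le\rho^w(2^wM_w)^{1-1/q}(2n)^{w/q}\cdot2n^{\varepsilon w/8}\le2\big(2n^{-5\varepsilon/8}\big)^w .$$
Summing over $w\ge1$ and adding $\mathbb P(\mathcal E^c)$ gives at most $n^{-\varepsilon/2}$. ∎

### A.2. Proof of Theorem 4

Put $t=t_D(N)$. For each $t$-subset of $[N]$, form a tree that computes its $\binom tD$ output entries and accepts if all are present. This tree is $t^D\Delta$-local, and $t^D\le n^{\varepsilon/2}$. The number $L$ of trees satisfies
$$\log L\le t\log N=O\big((\log N)^{D/(D-1)}\big).$$
For small $c$, Theorem 3 applies with $\varepsilon/2$ in place of $\varepsilon$.

On planted input, some tree accepts with probability at least $1-\delta_1$. On null input this probability is at most $\delta_0+1/N$, by (2). The first assertion follows.

For the second assertion, let the oracle report whether an instance on $N'$ vertices has a clique of size $t_D(N')$. By (2), it solves HPC detection for every clique size at least $t_D(N')$. Each call is one round of the form above, so Theorem 3 applies again. ∎

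### A.3. Proof of Theorem 5

For each $t\times\cdots\times t$ subtensor, form a tree that accepts if its entries sum to at least $\lambda t^D/2$. There are at most $N^{Dt}$ trees, each $t^D\Delta$-local. For small $c$, Theorem 3 applies with $\varepsilon/2$.

A centered normal variable of variance $t^D$ exceeds $\lambda t^D/2$ with probability at most $\exp(-\lambda^2t^D/8)\le N^{-2Dt}$. So this scan test has both errors at most $1/N$ in the CHC model. Hence $(1-\delta_1-1/N)-(\delta_0+1/N)\le n^{-\varepsilon/4}$. ∎

## Appendix B. Proofs for Oblivious Reductions

The proofs have three parts.

- **Restriction.** After a random restriction, each output entry depends on few input vertices.
- **Resampling.** If the entries of the planted clique are resampled, the output remains atypical with some small probability.
- **Amplification.** This probability can be raised to $\exp(-O(r))$ under the null.

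Put
$$s_0=\lceil8r/\varepsilon\rceil,\qquad s=Ds_0,\qquad\theta=n^{-c},\qquad h=\lceil4D^4s_0/\theta\rceil,\qquad k'=\lceil kn^{\varepsilon/2}\rceil .$$
Here $c<1$ is small, and implied constants do not depend on $c$. Since $a\le r\le c(\log n)^{1/(d-1)}$,
$$s=O(r),\qquad2^s\le n^{\varepsilon/32},\qquad s^d=O(c\log N),\qquad s_0h+d\le n^{2c}.\tag{8}$$

### B.1. The Restriction

Let $K'$ be a uniform $k'$-subset of $[n]$, and let $K$ be a uniform $k$-subset of $K'$. For an output position $e$, let $V_e$ be the union of the $d$-sets that $e$ reads and that lie inside $K'$. Call $K'$ *typical* if
$$\Big|\bigcup_{e\subseteq Y}V_e\Big|\le s_0|Y|\qquad\text{for all }Y\subseteq[N]\text{ with }D\le|Y|\le h .$$
In that case $|V_e|\le s$ for every $e$.

**Lemma 2.** *For every seed, $K'$ is typical with probability at least $1-2N^{-2}$.*

*Proof.* Fix $Y$. The sets read by the positions inside $Y$ form an $h^D\Delta$-thin family. If the condition fails at $Y$, some union of these sets lies in $K'$ and has size $u\in(s_0|Y|,s_0|Y|+d]$. By Lemma 1 and $\Delta k'/n\le2n^{-\varepsilon/2}$, this has probability at most
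$$\sum_u\big(8(u+1)^{d-1}h^Dn^{-\varepsilon/2}\big)^u\le n^{-\varepsilon s_0|Y|/4}\le N^{-2|Y|}.$$
The first inequality uses (8) and the smallness of $c$. Now sum over $Y$. ∎

The *environment* consists of the seed, the set $K'$ and the input entries not contained in $K'$. Given the environment, the output is a function $H(x)$ of $x\in\{\pm1\}^{\binom{K'}d}$, where $+1$ means present.

Write $x=(z,y)$, where $z$ collects the entries inside $K$. Under the null, $x$ is uniform. Under the alternative, $x=(\mathbf 1,y)$ with $y$ uniform.

### B.2. Amplification

**Lemma 3.** *Let $\Phi$ be a seminorm on output vectors, let $\xi>0$, and let $0<\nu\le(\varepsilon\log n/16)^{d/(d-1)}$. Suppose that, with probability at least $1/3$ over the environment, $K$ and $y$, the set $K'$ is typical and*
$$\mathbb P_z\big(\Phi(H(z,y))\ge\xi\big)\ge\exp(-\nu),\tag{9}$$
*where $z$ is uniform. Then on null input,*
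$$\mathbb P\big(\Phi(H)\ge2^{-s-1}\xi\big)\ge2^{-s}/7 .$$

*Proof.* Fix an environment with typical $K'$. Draw $K$ and $y$ uniformly. If (9) holds, draw $z$ uniformly from the event in (9). Otherwise draw $z$ uniformly. Call the result $x^*$.

Given $K$, the density $\varphi_K$ of $x^*$ is at most $\exp(\nu)$, and it has mean one over $z$ for each $y$. The unconditional density is $\varphi=\mathbb E_K\varphi_K$.

Color the vertices of $K'$ independently and uniformly with colors in $[s+1]$. Let $x'$ be an independent uniform input. For $J\subseteq[s+1]$, obtain $x^J$ from $x^*$ by using the value from $x'$ at every entry that contains a vertex with color in $J$.

Each $V_e$ misses some color, and adding or removing that color from $J$ leaves $H_e(x^J)$ unchanged. Hence
$$\sum_J(-1)^{|J|}H(x^J)=0 .$$
By the triangle inequality,
$$\Phi(H(x^*))\ge\xi\quad\Longrightarrow\quad\Phi(H(x^J))\ge2^{-s-1}\xi\ \text{ for some }J\ne\emptyset .\tag{10}$$

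We now show that $x^J$ is close to uniform for each $J\ne\emptyset$. Write $\chi_\beta(x)=\prod_{A\in\beta}x_A$, and use hats for Fourier coefficients. Then
$$\mathbb E\chi_\beta(x^J)=\Big(1-\frac{|J|}{s+1}\Big)^{v(\beta)}\hat\varphi(\beta).$$
Put $p=n^{-\varepsilon/2}\ge k/k'$. Cauchy–Schwarz and (1) give
$$\hat\varphi(\beta)^2\le(1+\sqrt p)^{v(\beta)}\,\mathbb E_K\big[p^{|V(\beta)\cap K|/2}\hat\varphi_K(\beta)^2\big].$$
Since $\sqrt p\le1/(s+1)$, we have $(1-\frac1{s+1})^2(1+\sqrt p)\le1$.

Group the sets $\beta\neq\emptyset$ according to $\alpha=\beta\cap\binom Kd$. Those with $\alpha=\emptyset$ have $\hat\varphi_K(\beta)=0$. For the others, $|V(\beta)\cap K|\ge|\alpha|^{1/d}$. Parseval's identity in $y$ now bounds the $\chi^2$-divergence of $x^J$ from uniform by
$$\mathbb E_{K,y}\sum_{\ell\ge1}n^{-\varepsilon\ell^{1/d}/4}\,F_\ell,\qquad F_\ell=\sum_{|\alpha|=\ell}\hat\psi(\alpha)^2,\quad\psi=\varphi_K(\cdot,y).\tag{11}$$

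The hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) states that
$$\sum_\alpha\eta^{|\alpha|}\hat\psi(\alpha)^2\le\|\psi\|_{1+\eta}^2\qquad(0\le\eta\le1).$$
Since $\psi$ is a density bounded by $\exp(\nu)$, the right side is at most $\exp(2\eta\nu)$. For $\ell\le\nu$, take $\eta=\ell/\nu$. As $\sqrt\eta\,(2+\log(1/\eta))\le2$ on $(0,1]$,
$$\log F_\ell\le\ell\big(2+\log(\nu/\ell)\big)\le2\ell^{1/d}\nu^{1-1/d}.$$
For $\ell>\nu$, the same final bound follows from $F_\ell\le\mathbb E\psi^2\le\exp(\nu)$.

Thus $F_\ell\le n^{\varepsilon\ell^{1/d}/8}$ for every $\ell$, and (11) is at most $2n^{-\varepsilon/8}$. So $x^J$ is within $n^{-\varepsilon/16}$ of uniform in total variation.

Take a union bound over $J$ in (10) and average over environments. The null probability in the lemma is at least $2^{-s-1}/3-n^{-\varepsilon/16}$. By (8), this is at least $2^{-s}/7$. ∎

### B.3. Proof of Theorem 6

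Encode the output entries by $\pm1$.

**Step 1: a statistic that is small for random hypergraphs.** For a $\kappa$-set $Z$, let $\mathbf a=(a_1,\dots,a_D)$ be a uniform tuple of distinct elements of $Z$, and let $e(\mathbf a)$ be its underlying set. A *weight* is a function
$$g(\mathbf a)=\prod_{B\in\binom{[D]}d}g_B(\mathbf a_B),\qquad|g_B|\le1 .$$
Define the seminorm
$$\Phi(H)=\max_{Z,g}\big|\mathbb E_{\mathbf a}\,g(\mathbf a)H_{e(\mathbf a)}\big|.$$

By multilinearity, the maximum is attained with every $g_B$ taking values $\pm1$. For $H\sim\mathcal G_D(N,1/2)$, Hoeffding's inequality and a union bound give
$$\mathbb P\big(\Phi(H)\ge\kappa^{-1/3}\big)\le2N^\kappa\,2^{2^D\kappa^d}\exp\Big(-\tfrac12\kappa^{-2/3}\tbinom\kappa D\Big)\le\exp(-\kappa).\tag{12}$$
The last inequality uses $D\ge d+1$ and $\kappa\ge N^a$.

By Lemma 2, with probability at least $1/3$ the set $K'$ is typical and $H(\mathbf 1,y)$ has a dense $\kappa$-set $Z$. Fix such an environment, together with $K$, $y$ and $Z$. Put $f_e(z)=H_e(z,y)$ and $W_e=V_e\cap K$. Then $f_e$ depends only on the entries inside $W_e$, and
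$$\mathbb E_{e\subseteq Z}\,f_e(\mathbf 1)\ge2\theta,\tag{13}$$
where $e$ is a uniform $D$-subset of $Z$.

**Step 2: assigning input vertices to output vertices.** We claim there are sets $A(a)\subseteq K$, for $a\in Z$, of size at most $P:=s_0h$, such that
$$W_e\subseteq A(e):=\bigcup_{a\in e}A(a)\tag{14}$$
for all but a $\theta/2$ fraction of the $D$-sets $e\subseteq Z$.

For a set $Y_0\subseteq Z$ of size $h-D$, define
$$A(a)=\bigcup_{e'\subseteq Y_0\cup\{a\}}W_{e'} .$$
Typicality gives $|A(a)|\le P$.

Choose a uniform $h$-set $Y\subseteq Z$ and a uniform $D$-set $e\subseteq Y$, and put $Y_0=Y\setminus e$. Given $Y$, at most $s_0h$ vertices $u$ lie in $\bigcup_{e'\subseteq Y}W_{e'}$. For each of them, fix $e_u\subseteq Y$ with $u\in W_{e_u}$.

If $|e\cap e_u|\le1$, then $e_u\subseteq Y_0\cup\{a\}$ for some $a\in e$, so $u\in A(e)$. Also, $\mathbb P(|e\cap e_u|\ge2\mid Y)\le D^4/h^2$. Hence (14) fails with probability at most $D^4s_0/h\le\theta/4$.

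So for some $Y_0$, (14) fails for at most a $\theta/4$ fraction of the $D$-sets in $Z\setminus Y_0$. The $D$-sets meeting $Y_0$ form a fraction at most $Dh/\kappa$, which is at most $\theta/4$ for small $c$. This proves the claim.

**Step 3: a weight that survives resampling.** Let $\bar f_e$ be the mean of $f_e(z)$, conditional on $z=+1$ at all entries inside $A(e)$. When (14) holds, $\bar f_e=f_e(\mathbf 1)$. So (13) gives $\mathbb E_e\bar f_e\ge\theta$. Fourier expansion and $|W_e|\le s$ give
$$\bar f_e=\sum_{\alpha\subseteq\binom{A(e)}d,\ v(\alpha)\le s}\mathbb E_z\big[f_e(z)\chi_\alpha(z)\big].\tag{15}$$

We rewrite this sum in terms of weights. Order each $A(a)$ as a list. Given $\mathbf a$, the *slot* $(i,j)\in[D]\times[P]$ names the $j$th element of $A(a_i)$, if there is one. The slot is *valid* if that element exists and belongs to no $A(a_{i'})$ with $i'<i$. The valid slots correspond bijectively to the elements of $A(e(\mathbf a))$.

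A *pattern* $\pi$ is a family of $d$-sets of slots that spans at most $s$ slots. The number of patterns is at most
$$\Pi=(DP+1)^s\,2^{s^d}.$$
If every slot spanned by $\pi$ is valid, let $g^\pi_z(\mathbf a)=\chi_\alpha(z)$, where $\alpha$ is the family named by $\pi$. Otherwise let $g^\pi_z(\mathbf a)=0$.

For each $z$, the function $g^\pi_z$ is a weight. Validity is a product of conditions on one or two coordinates of $\mathbf a$, and $d\ge2$. Each member of $\pi$ contributes a factor that depends on at most $d$ coordinates. We take that factor to be zero if its slots do not name $d$ distinct vertices.

Now (15) gives
$$\sum_\pi\mathbb E_z\,\Xi_\pi(z)\ge\theta,\qquad\text{where}\quad\Xi_\pi(z)=\mathbb E_{\mathbf a}\,g_z^\pi(\mathbf a)f_{e(\mathbf a)}(z).$$
Put $\gamma=\theta/(2\Pi)$. Some $\Xi_\pi$ has mean at least $2\gamma$. Since $\Xi_\pi(z)\le\Phi(H(z,y))\le1$,
$$\mathbb P_z\big(\Phi(H(z,y))\ge\gamma\big)\ge\gamma .$$

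**Step 4: conclusion.** By (8), $\log(1/\gamma)=O(c\log N)$. For small $c$, Lemma 3 therefore applies with $\xi=\gamma$ and $\nu=\log(1/\gamma)$. Also, $2^{-s-1}\gamma\ge N^{-a/3}\ge\kappa^{-1/3}$. Comparing with (12),
$$\delta_0\ge2^{-s}/7-\exp(-\kappa)\ge2^{-s-3}\ge\exp(-Cr).$$

For a CHC target, convert the tensor into a hypergraph on $D$ disjoint copies of $[N]$. A $D$-set with one vertex in each copy receives the sign of the corresponding tensor entry. Every other $D$-set receives a fair coin. This preserves obliviousness and maps the Gaussian null law to $\mathcal G_D(DN,1/2)$.

Suppose $\lambda\ge n^{-c/2}$. Under every CHC alternative, the $D\kappa$ cluster vertices have expected density $1/2+\Omega(n^{-c/2})$. By Hoeffding's inequality, their density is at least $1/2+n^{-c}$ with probability $1-o(1)$. So the first assertion applies when $\delta_1\le1/3$ and $DN$ satisfies (3). Replacing $c$ by $c/2$ proves both assertions. ∎

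### B.4. Proof of Theorem 7

Encode the output entries by $0$ and $1$, and use the seminorm $\Phi(H)=\max_{|Z|=\kappa}|\sum_{e\subseteq Z}H_e|$.

With probability at least $1/3$, the set $K'$ is typical and $H(\mathbf 1,y)$ has a $\kappa$-set spanning at least $M$ hyperedges. Each such hyperedge $e$ remains present in $H(z,y)$ whenever $z=+1$ inside $V_e\cap K$. This has probability at least $2\gamma$, where $\gamma=2^{-s^d-1}$.

So, with probability at least $\gamma$, at least a $\gamma$ fraction of these hyperedges remain. Apply Lemma 3 with $\xi=\gamma M$ and $\nu=\log(1/\gamma)$, which (8) permits for small $c$. On null input, with probability at least $2^{-s}/7$, some $\kappa$-set spans at least $2^{-s^d-s-2}M$ hyperedges. Since $s=O(r)$ and $r\ge a$, the theorem follows. ∎
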